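\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem*{Theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\inn}{inn}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{How Many Read-Outs Embed an Input Causally?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state space model embeds a class of inputs causally if the outputs produced so far determine the inputs received so far. We find, up to universal constants, the least number of real outputs with which this can be done. For every closed shift-invariant class $Z$ of input histories with values in a compact subset of $\R^K$, this number lies between $\max\{\inn Z,\ddim Z\}$ and $2\ddim Z+4\inn Z+5$. Here $\inn Z$ is the number of outputs needed to identify the newest input when all earlier ones are known, and $\ddim Z$ is Meyerovitch's dynamical dimension of the shift. The upper bound does not involve $K$, its coefficient $2$ is optimal, and nothing is assumed about periodic points, recurrence or smoothness. Equivalently, this is an embedding theorem into one-sided cubical shifts for non-invertible maps. That $K$ is finite is nevertheless essential. We construct a minimal, uniquely ergodic, at most two-to-one map that embeds in no one-sided cubical shift. Thus Lindenstrauss's embedding theorem fails for non-invertible maps, even locally injective ones.
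\end{abstract}

\section{Introduction}

A sense organ receives signals from a great many receptors and passes them on through far fewer fibres. It can hope to lose nothing because the stimuli that actually occur form a small part of all conceivable ones. It must also work as the stimulus arrives, without waiting to see what comes next. This paper asks how narrow such a channel can be.

We use the discrete-time state space model
\begin{equation}\label{eq_model}
x_{t+1}=g(u_t,x_t),\qquad \text{output at time } t+1:\quad f(x_{t+1})\in\R^n ,
\end{equation}
where the input space $U$ and the state space $X$ are compact metric spaces, and $g$ and $f$ are continuous. The driven system $g$ has the unique solution property (USP), also called the echo state property \cite{Jaeger}, if each bi-infinite input admits exactly one bi-infinite sequence of states. Write $\overleftarrow{U}$ for the space of histories $(\ldots,u_{-2},u_{-1})$, and $r$ for the map that deletes the newest entry. Manjunath \cite{Manjunath} shows that under the USP the state is a continuous function $h$ of the input history. He also shows that the history of states embeds $\overleftarrow{U}$ when all the maps $g(\cdot,x)$ are injective, and he calls this a causal embedding.

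When $U=[0,1]^K$ and all inputs are allowed, an embedding needs $K$ real numbers at each step. However, as is remarked in \cite{Manjunath}, the inputs in applications come from a subset of $\overleftarrow{U}$. We call a nonempty closed set $Z\subset\overleftarrow{U}$ with $r(Z)\subset Z$ an \emph{input class}. We denote by $\emb Z$ the least $n$ for which some model \eqref{eq_model} with the USP gives distinct output histories to distinct members of $Z$. Which properties of $Z$ determine this number?

In the language of topological dynamics, $\emb Z$ is the least $n$ such that $(Z,r)$ embeds in the one-sided shift on $([0,1]^n)^{\mathbb N}$. The corresponding problem for homeomorphisms and two-sided shifts has a long history. Finite-dimensional systems are treated in the theorems of Jaworski and Takens and their successors \cite{Jaworski,Takens,SYC,GLM}. For infinite-dimensional systems the central result is the following, proved by Lindenstrauss \cite{Lindenstrauss} with $n/36$ in place of $n/2$, and in this form by Gutman and Tsukamoto \cite{GT}.

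\begin{Theorem*}
A minimal homeomorphism of a compact metric space with mean dimension less than $n/2$ embeds in the shift on $([0,1]^n)^{\Z}$.
\end{Theorem*}

Meyerovitch \cite{Meyerovitch} has recently introduced a dynamical dimension that dominates mean dimension and also accounts for the other known obstructions, such as large sets of periodic points. See Shi \cite{Shi1,Shi2} for further progress on two-sided embeddings. For finite-dimensional spaces there are also one-sided results: Gutman \cite{Gutman} treats injective maps, and Kato \cite{Kato} separates, for a class of non-injective maps, those points whose orbits never merge. Input classes fall outside these theories. They are usually infinite-dimensional, and $r$ is injective only when the past of the input determines its future.

Two quantities bound $\emb Z$ from below. One is the dynamical dimension $\ddim Z$, which counts degrees of freedom per unit of time in the long run. The other, which we call the innovation dimension $\inn Z$, is the least number of outputs that identify the newest input for a receiver who knows all earlier inputs exactly. Our main result (Theorem~\ref{Thm_Main}) says that, up to constants, there is no further obstruction. For every input class with $U\subset\R^K$,
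\begin{equation}\label{eq_main}
\max\{\inn Z,\ddim Z\}\;\le\;\emb Z\;\le\;2\lfloor\ddim Z\rfloor+4\inn Z+5 .
\end{equation}
Since $K$ does not appear in \eqref{eq_main}, one might expect it to hold for every compact $U$. It does not. Theorem~\ref{Thm_Counter} gives a minimal input class with $\inn Z=1$, $\ddim Z=0$ and $\emb Z=\infty$. Its bi-infinite inputs can nevertheless be embedded with one real number per step if causality is not required.

The difficulty is a race between accuracy and time. A narrow channel needs many steps to describe a history accurately. Meanwhile the error in the description is amplified by the arrival of new inputs, so that more accuracy is needed, and hence more time. When $r$ is invertible, the encoder escapes by computing the future and sending it in advance. Otherwise it faces a whole tree of possible futures. Our encoder describes in advance \emph{only those futures along which its own later outputs would fail}. A long run of failures then forces a large tree of futures to meet the boundaries of certain covers very often. A general position argument at several scales rules this out, and it is there that $K<\infty$ is used.

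Several tools have antecedents. Covers with staggered boundaries go back to Kolmogorov and Ostrand \cite{Ostrand}, and are used for equivariant embeddings in \cite{GLM}. Lemma~\ref{Lemma_generic} is a weak form of Zilber's inequality for generic functions \cite{Zilber}, proved by a prevalence argument as in \cite{SYC}. Iterated sets of discontinuity are familiar from the oscillation rank \cite{KL}, and our accounting of failures is reminiscent of the witness trees of \cite{MT}. The minimal system in Theorem~\ref{Thm_Counter} uses the block constructions of \cite{Williams,LW}.

Section~\ref{Sec_Prelim} contains the definitions, the lower bound and the general position lemma. The covers are built in Section~\ref{Sec_Covers} and the encoder in Section~\ref{Sec_Approx}. Section~\ref{Sec_Main} completes the proof of \eqref{eq_main}, Section~\ref{Sec_Counter} gives the counterexample, and Section~\ref{Sec_Concl} concludes.

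\section{Preliminaries}\label{Sec_Prelim}

{\bf Setting.} Throughout, $(Z,\rho)$ is a nonempty compact metric space and $r:Z\to Z$ is continuous. It need not be injective or surjective. Input classes are the motivating case, and every such system is conjugate to one with $U=Z$. A \emph{read-out} is a continuous map $f:Z\to\R^n$, and its history map is
$$H_f(z)=\big(\ldots,f(r^2z),f(rz),f(z)\big).$$
If $H_f$ is injective, we call it a \emph{causal embedding}. It is then a homeomorphism onto its image and conjugates $r$ to the shift.

\medskip\noindent
{\bf Relation to state space models.} If $g$ has the USP, the output history of \eqref{eq_model} is $H_{f\circ h}$. Conversely, let $X=\overleftarrow U$ and let $g(v,x)$ append $v$ to $x$. This system has the USP and its map $h$ is the identity. Every read-out on an input class extends to $X$ by Tietze's theorem. So read-outs on $Z$ correspond exactly to the outputs of models with the USP.

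\medskip\noindent
{\bf Notation.} Euclidean spaces carry the maximum norm $|\cdot|$, and $\|\cdot\|$ is the supremum norm of a map. A function $\R\to\R$ acts on vectors coordinatewise. For a finite cover $\mathcal V$, we let $\ord(\mathcal V,z)$ be the number of members containing $z$, minus one. We often use the following consequence of compactness. If a sequence of continuous maps separates the points of $Z$, then finitely many of them, known to sufficient accuracy, determine a point to within any given $\epsilon>0$.

\begin{Definition}
The number $\emb Z$ is the least $n\ge0$ for which some read-out $f:Z\to\R^n$ gives a causal embedding. An \emph{innovation code} is a read-out $y:Z\to\R^a$ such that $z\mapsto(rz,y(z))$ is injective, and $\inn Z$ is the least such $a\geq 0$. Either number is $\infty$ if no such read-out exists. Finally,
$$\ddim Z=\sup_{\mathcal U}\ \inf_{\mathcal V\text{ refines }\mathcal U}\ \sup_\mu\int\ord(\mathcal V,z)\,d\mu(z),$$
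where $\mathcal U,\mathcal V$ are finite open covers and $\mu$ ranges over the $r$-invariant Borel probability measures.
\end{Definition}

The last definition is that of \cite{Meyerovitch}, applied to a map that may be non-invertible. If there is only one invariant measure, then $\ddim Z=0$. Indeed, every open cover is refined by the closures of the members of a finite partition with null boundaries, and these closures can be enlarged slightly to open sets.

The bound on $\ddim$ in the next lemma is known for invertible systems \cite{Meyerovitch}. We include a proof in our setting.

\begin{Lemma}\label{Lemma_lower}
If $f:Z\to\R^n$ gives a causal embedding, then $f$ is an innovation code, and $\ddim Z\le\sup_\mu\sum_{l=1}^n\mu(f_l\ne0)$. In particular, $\max\{\inn Z,\ddim Z\}\le\emb Z$.
\end{Lemma}

\noindent{\bf Proof.} If $rz=rz'$ and $f(z)=f(z')$, then $H_f(z)=H_f(z')$. This proves the first claim.

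Given $\mathcal U$, choose $m$ and $\eta>0$ so that any set on which $f,f\circ r,\ldots,f\circ r^{m-1}$ vary by at most $4\eta$ lies in a member of $\mathcal U$. Take disjoint open intervals $I_0,\ldots,I_{m-1}\subset(0,1)$ and put $O_i=\eta(\Z+I_i)$. Choose continuous staircase functions $\sigma_i$ with $|\sigma_i(t)-t|\le\eta$ and with $\sigma_i(t)\in\eta\Z$ for $t\notin O_i$.

Subdivide barycentrically the cubical grid of mesh $\eta$ in $\R^{mn}$. Let $\mathcal V$ consist of the nonempty preimages of the open vertex stars under $z\mapsto(\sigma_i(f(r^iz)))_{i<m}$. Then $\mathcal V$ refines $\mathcal U$. A point with $q$ coordinates outside $\eta\Z$ lies in a $q$-dimensional face of the grid, and hence in at most $q+1$ stars. Thus $\ord(\mathcal V,z)\le\sum_{i,l}1_{O_i}(f_l(r^iz))$. Now integrate, using that $\mu$ is invariant and that the sets $O_i$ are disjoint and miss $0$. $\blacksquare$

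\begin{Example}\label{Ex_constant}
Let $Z$ consist of the constant inputs in $U$. Then $r$ is the identity, $\inn Z=0$, and $\ddim Z$ is the covering dimension of $U$. If $U$ is a $k$-dimensional van Kampen--Flores complex, which does not embed in $\R^{2k}$ \cite{Matousek}, then $\emb Z=2k+1$. So the coefficient $2$ in \eqref{eq_main} cannot be lowered.
\end{Example}

\begin{Example}
Let $Z$ consist of the histories in $[0,1]^K$ with at most one nonzero entry. There is only one invariant measure, so $\ddim Z=0$, whereas $\inn Z=\emb Z=K$. So the innovation term cannot be omitted.
\end{Example}

\subsection{Functions in general position}

The \emph{rank} of a finite family of real numbers is the dimension over $\mathbb Q$ of its span in $\R/\mathbb Q$. The rank of a family of vectors is the rank of all their coordinates. The next lemma says that each new evaluation of a generic function uses up one degree of freedom.

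\begin{Lemma}\label{Lemma_generic}
Let $G_i:\R^{m_i}\to\R$ be countably many locally Lipschitz functions, and let $\theta_i>0$. There are locally Lipschitz functions $\tilde G_i$ with $\|\tilde G_i-G_i\|\le\theta_i$ and the following property. For any $m$ distinct pairs $(i_1,w_1),\ldots,(i_m,w_m)$, the family
$$w_1,\ldots,w_m,\ \tilde G_{i_1}(w_1),\ldots,\tilde G_{i_m}(w_m)$$
has rank at least $m$.
\end{Lemma}

\noindent{\bf Proof.} For each ball in $\R^{m_i}$ with rational centre and radius, take a Lipschitz function into $[0,1]$ that equals $1$ on the ball and $0$ outside its double. List these functions as $\beta_{i,1},\beta_{i,2},\ldots$, and put $\tilde G_i=G_i+\sum_l\lambda_{i,l}\beta_{i,l}$. The coefficients are independent random variables, with $\lambda_{i,l}$ uniform on $[0,2^{-l}\theta_i/(1+\mathrm{Lip}\,\beta_{i,l})]$.

Suppose the property fails. Then the displayed family, viewed as one vector, lies in a rational affine subspace $\Lambda$ of dimension less than $m$. Choose rational balls containing the points $w_j$, such that the doubles of those belonging to the same function are disjoint. Let $\lambda_1,\ldots,\lambda_m$ be their coefficients, and let $G'_i$ be $\tilde G_i$ with these $m$ terms removed. Then $(\lambda_1,\ldots,\lambda_m)$ lies in the image of $\Lambda$ under
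$$(w_1,\ldots,w_m,t_1,\ldots,t_m)\mapsto\big(t_j-G'_{i_j}(w_j)\big)_{j\le m}.$$
This map is locally Lipschitz and depends only on the other coefficients. The image is therefore a null set in $\R^m$, and the event has probability zero by Fubini's theorem. There are only countably many choices of $m$, the indices, the balls and $\Lambda$. $\blacksquare$

\section{Covers and Trees of Continuations}\label{Sec_Covers}

In this section and the next, we fix a read-out $u:Z\to\R^K$ with $H_u$ injective, and an innovation code $y:Z\to\R^a$. For an input class with $U\subset\R^K$, one may let $u$ be the newest input. We put $\delta=\ddim Z$, which is finite by Lemma~\ref{Lemma_lower}.

A \emph{node} is a pair $v=(n,x)\in\Z\times Z$. Its \emph{depth} is $n$ and its \emph{parent} is $\pi v=(n-1,rx)$. A function on $Z$ is evaluated at $v$ by evaluating it at $x$. Since $y$ is an innovation code,
\begin{equation}\label{eq_siblings}
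\pi v=\pi v'\ \text{ and }\ y(v)=y(v')\quad\Longrightarrow\quad v=v'.
\end{equation}
A \emph{tree with root $z$} is a set $B$ of nodes of nonnegative depth, whose only node of depth $0$ is $(0,z)$, and which contains the parent of each of its other nodes. It represents some of the ways in which the history $z$ may continue.

Suppose that a finite closed cover $\mathcal C_{k,c}$ of $Z$ is given for each $k\ge0$ and each \emph{colour} $c\in\{1,\ldots,D\}$. A \emph{hit} of a tree $B$ is a triple $(v,k,c)$ such that $v=(n,x)\in B$, $0\le k\le n$, and $x$ lies on the boundary of some member of $\mathcal C_{k,c}$. Later, the $c$-th output channel will use $\mathcal C_{k,c}$ to describe histories lying $k$ steps ahead. A hit is then a possible cause of failure of that channel at the node $\pi^kv$.

\begin{Proposition}\label{Prop_covers}
Let $\epsilon,\gamma>0$ and $D\ge1$. There are finite closed covers $\mathcal C_{k,c}$ and a constant $C_0$ with the following properties.
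\begin{enumerate}
\item[(i)] If $x'$ and $x''$ lie in one member of $\mathcal C_{k,c}$, $r^kx=r^kx''$, and $H_y(x)=H_y(x')$, then $\rho(x,x')<\epsilon$.
\item[(ii)] Every finite tree $B$ has at most $(\delta+a+\gamma)|B|+C_0$ hits.
\end{enumerate}
\end{Proposition}

We first turn the definition of $\delta$ into a way of rounding $u$ so that few of its coordinates remain free.

\begin{Lemma}\label{Lemma_round}
Let $\eta>0$ and $\delta'>\delta$. There are a continuous map $P:Z\to\R^K$, a number $\theta>0$, an integer $L\ge1$, and a continuous piecewise affine function $\sigma:\R\to\R$ whose pieces have rational coefficients, with the following property. Whenever $\|p-P\|\le\theta$, the map $\chi=\sigma\circ p$ satisfies $\|\chi-u\|\le\eta$, and the number $o(z)$ of irrational coordinates of $\chi(z)$ satisfies
\begin{equation}\label{eq_average}
\sum_{i=0}^{\ell-1}o(r^iz)\le\delta'\ell\qquad\text{for all } z\in Z \text{ and } \ell\ge L .
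\end{equation}
\end{Lemma}

\noindent{\bf Proof.} Fix a rational $\zeta\in(0,\eta/2)$. Choose a finite open cover $\mathcal V$ on whose members $u$ varies by less than $\zeta/2$, and with $\sup_\mu\int\ord(\mathcal V,\cdot)\,d\mu<\delta'$. Take a partition of unity $(\varphi_V)$ with the closed support of $\varphi_V$ contained in $V$. Let $q(z)+1$ be the number of supports containing $z$.

The function $q$ is upper semicontinuous, and $q\le\ord(\mathcal V,\cdot)$. Hence \eqref{eq_average} holds for $q$ with some $L$. Otherwise, a limit of empirical measures of long orbit segments would be an invariant measure with $\int q\,d\mu\ge\delta'$.

Choose $b_V\in\R^K$ within $\zeta$ of every point of $u(V)$, in such a way that no convex combination of $j+1$ of the $b_V$ has more than $j$ coordinates in $\zeta\Z$. Almost every choice will do, since an affine subspace spanned by $j+1$ generic points of $\R^{j+1}$ misses a given lattice. By compactness there is a rational $\theta\in(0,\zeta/4)$ such that no such combination has more than $j$ coordinates within $2\theta$ of $\zeta\Z$.

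Put $P=\sum_V\varphi_Vb_V$. Let $\sigma$ equal $(i+\frac12)\zeta$ on $[i\zeta+\theta,(i+1)\zeta-\theta]$ for $i\in\Z$, and let it be affine in between. Then $\|\chi-u\|\le\zeta/2+\theta+\zeta\le\eta$. If a coordinate of $\chi(z)$ is irrational, the same coordinate of $P(z)$ is within $2\theta$ of $\zeta\Z$. Thus $o\le q$. $\blacksquare$

\medskip
The estimate \eqref{eq_average} says nothing about the short branches of a tree, and these may contain most of its nodes. We therefore use many roundings of $u$, each computed from a delayed version of the next. For any given tree, one of them will be economical.

\medskip\noindent
{\bf Proof of Proposition~\ref{Prop_covers}.} Put $\delta'=\delta+\gamma/2$, and fix a positive integer $S\ge2K/\gamma$.

\medskip\noindent
{\bf The scales.} For $s=1,\ldots,S$ we shall choose integers $j_s\le J_s$ and a number $\eta_s>0$. For a map $\chi:Z\to\R^K$ we write
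$$W_s[\chi](z)=\big(\chi(r^{j_s}z),\ldots,\chi(r^{J_s}z),\ y(z),\ldots,y(r^{J_s}z)\big).$$
Let $j_1=0$, and choose $J_1$ and $\eta_1$ so that
\begin{equation}\label{eq_level1}
|W_1[u](z)-W_1[u](z')|\le5\eta_1\quad\Longrightarrow\quad\rho(z,z')<\epsilon/2 .
\end{equation}
Given $j_s$ and $\eta_s$, obtain $P_s,\theta_s,L_s,\sigma_s$ from Lemma~\ref{Lemma_round} with $\eta=\eta_s$, and put $j_{s+1}=j_s+L_s$.

The maps $u\circ r^i$ with $i\ge j_{s+1}$ determine $r^{j_{s+1}}z$. Together with the maps $y\circ r^i$, $i\ge0$, they therefore determine $z$. So, if $s<S$, the Stone--Weierstrass theorem gives $J_{s+1}$ and a polynomial map $G_s$ with $\|G_s\circ W_{s+1}[u]-P_s\|<\theta_s/2$. Choose $\eta_{s+1}$ so small that
\begin{equation}\label{eq_levels}
\|G_s\circ W_{s+1}[\chi]-P_s\|<\theta_s/2\qquad\text{whenever }\|\chi-u\|\le\eta_{s+1}.
\end{equation}
Finally, for each $k\ge0$, use compactness to choose a rational $\zeta_k\in(0,\eta_1]$ such that
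\begin{equation}\label{eq_zeta}
r^kx=r^kx''\ \text{ and }\ \max_{0\le i\le k}|y(r^ix)-y(r^ix'')|\le3\zeta_k\quad\Longrightarrow\quad\rho(x,x'')<\epsilon/2 .
\end{equation}

\noindent
{\bf The covers.} Let $m_k$ be the number of coordinates of $W_1[u]$, plus $a(k+1)$. Apply Lemma~\ref{Lemma_generic} simultaneously to the coordinates of $G_1,\ldots,G_{S-1}$ and, for each pair $(k,c)$, to the coordinates of the identity map of $\R^{m_k}$. This gives maps $\tilde G_s$ within $\theta_s/2$ of $G_s$, and maps $\tilde G_{k,c}$ within $\zeta_k$ of the identity. Define, by descending recursion,
$$\chi_S=\sigma_S\circ P_S,\qquad\chi_s=\sigma_s\circ\tilde G_s\circ W_{s+1}[\chi_{s+1}]\quad(s<S).$$
By \eqref{eq_levels} and Lemma~\ref{Lemma_round}, we have $\|\chi_s-u\|\le\eta_s$ for every $s$. Moreover, the number $o_s$ of irrational coordinates of $\chi_s$ satisfies \eqref{eq_average} with $L=L_s$. Put
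$$\Phi_k(x)=\big(W_1[\chi_1](x),\ y(x),\ldots,y(r^kx)\big)\in\R^{m_k}.$$
Let $\mathcal C_{k,c}$ consist of the nonempty preimages under $\tilde G_{k,c}\circ\Phi_k$ of the closed cubes of the grid $\zeta_k\Z^{m_k}$.

\medskip\noindent
{\bf Proof of (i).} We have $|\Phi_k(x')-\Phi_k(x'')|\le3\zeta_k$. Hence $\rho(x',x'')<\epsilon/2$ by \eqref{eq_level1}. Since $H_y(x)=H_y(x')$, we also have $\rho(x,x'')<\epsilon/2$ by \eqref{eq_zeta}.

\medskip\noindent
{\bf Proof of (ii).} Let $J=J_1+\cdots+J_S$, and let $B^+$ be $B$ together with the first $J$ ancestors of its root. Define subsets of $B^+$ by $B_0=B$ and $B_t=\bigcup_{i=j_t}^{J_t}\pi^iB_{t-1}$ for $1\le t\le S$. Write $o_t(B_t)=\sum_{v\in B_t}o_t(v)$.

\medskip\noindent
{\bf Claim.} For each $s\in\{1,\ldots,S\}$, the tree $B$ has at most $a|B^+|+o_s(B_s)$ hits.

\medskip\noindent
{\bf Proof of Claim.} By a \emph{variable} we mean a coordinate of $y$ at a node of $B^+$, or a coordinate of $\chi_t$ at a node of $B_t$ with $1\le t\le s$. Distinct variables may have equal values. We consider the following \emph{evaluations} of our generic scalar functions, each with an associated list of variables.
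\begin{itemize}
\item For each hit $(v,k,c)$, some coordinate of $\tilde G_{k,c}$ takes a value in $\zeta_k\Z$ at the argument $\Phi_k(v)$. Select one such evaluation. Its list consists of the entries of $\Phi_k(v)$.
\item For each $1\le t<s$, each $v\in B_t$ and each irrational coordinate of $\chi_t(v)$, take the evaluation of the corresponding coordinate of $\tilde G_t$ at the argument $W_{t+1}[\chi_{t+1}](v)$. Its list consists of the entries of this argument and that coordinate of $\chi_t(v)$.
\end{itemize}
In both cases the argument and the result lie in the rational span of $1$ and the values on the list. In the second case this is because $\sigma_t$ takes irrational values only on its nonconstant pieces.

Call two evaluations equivalent if they evaluate the same scalar function at the same argument. Distinct equivalent evaluations occur at distinct nodes $v\ne v'$, and their lists have the same values. Corresponding entries of the two lists are attached to nodes $\pi^iv$ and $\pi^iv'$, where the common argument includes $y(v),\ldots,y(\pi^{i-1}v)$. By \eqref{eq_siblings}, we have $\pi^iv\ne\pi^iv'$. So if an equivalence class has at least $m$ members, every value on its list is taken by at least $m$ distinct variables.

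Let $N_m$ be the number of classes with at least $m$ members. Let $R_m$ be the number of irrational values taken by at least $m$ variables. Lemma~\ref{Lemma_generic}, applied to those classes, gives $N_m\le R_m$. Summing over $m\ge1$ shows that the number of evaluations is at most the number of variables with irrational values. Therefore
$$\#\text{hits}+\sum_{t=1}^{s-1}o_t(B_t)\le a|B^+|+\sum_{t=1}^{s}o_t(B_t).$$
This proves the claim.

\medskip
The \emph{height} of $v\in B$ is the largest $i$ with $v\in\pi^iB$. The $S$ intervals $[j_s,j_{s+1})$ are disjoint. So we can fix $s$ such that at most $|B|/S$ nodes of $B$ have height in $[j_s,j_{s+1})$. Every node of $B_s\cap B$ has height at least $j_s$.

Join each node of $B$ of positive height to one of its children of greatest height. This splits $B$ into paths. Along a path with $\ell$ nodes, the heights are $0,1,\ldots,\ell-1$. If $\ell\ge j_s+L_s$, the nodes of height at least $j_s$ contribute at most $\delta'\ell$ to $o_s(B_s)$, by \eqref{eq_average}. On a shorter path, all such nodes have height in $[j_s,j_{s+1})$, and each contributes at most $K$. The nodes of $B^+\setminus B$ contribute at most $KJ$. Hence
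$$o_s(B_s)\le\delta'|B|+K|B|/S+KJ\le(\delta+\gamma)|B|+KJ .$$
The claim now gives (ii), with $C_0=(a+K)J$. $\blacksquare$

\section{Approximate Causal Embedding}\label{Sec_Approx}

A \emph{rational star} is a finite union of segments of rational slope in $\R^2$, all issuing from the origin. It is a retract of the plane, and each of its points has rank at most $1$. We fix
$$D=\lfloor\delta\rfloor+a+2 .$$
We show that $D$ star-valued channels, together with $y$, reach any prescribed accuracy without delay.

\begin{Theorem}\label{Thm_Approx}
For each $\epsilon>0$ there is a read-out $\psi=(\psi_1,\ldots,\psi_D)$, with each $\psi_c$ taking values in a rational star, such that $H_y(x)=H_y(x')$ and $H_\psi(x)=H_\psi(x')$ together imply $\rho(x,x')<\epsilon$.
\end{Theorem}

Choose $\gamma>0$ with $\delta+a+2\gamma\le D-1$, and take the covers of Proposition~\ref{Prop_covers}. The \emph{value} of a finite tree is
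$$\val B=\#\{\text{hits of }B\}-(D-1)|B| .$$
We call a finite tree \emph{heavy} if its value is at least $1$. Since $\val B\le C_0-\gamma|B|$, there is an integer $M\geq 1$ such that
\begin{equation}\label{eq_M}
\text{every heavy tree has fewer than $M$ nodes.}
\end{equation}

Suppose that $(n,x)\notin B$ has its parent in $B$, and that $B'$ is a finite tree with root $x$. We may \emph{graft} $B'$ onto $B$ by adding the nodes $(n+m,x')$ with $(m,x')\in B'$. None of these was already in $B$. The hits of $B$ and of $B'$ give distinct hits of the new tree. So grafting a heavy tree raises the value by at least $1$.

Let $E\subset Z$ be closed. We think of $E$ as a set of histories at which all $D$ channels are allowed to fail. A \emph{run of length $\ell$} in $E$ is a sequence $x,rx,\ldots,r^{\ell-1}x$ of points of $E$. Assume that $E$ has no run of length $M$, and define the tree
$$T_E(z)=\{(n,x):\ n\ge0,\ r^nx=z,\ r^ix\in E\text{ for }0\le i<n\}.$$
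It consists of $z$ and of those continuations of $z$ that cannot count on any later output. It is a closed subset of the compact space $\{0,\ldots,M-1\}\times Z$, and $z\mapsto T_E(z)$ is upper semicontinuous. Limits of these trees are taken in the Hausdorff metric, and are again trees.

The message to be carried by channel $c$ is
$$Q_c(z)=\{(k,C):\ C\in\mathcal C_{k,c},\ T_E(z)\text{ meets }\{k\}\times C\}.$$
It takes finitely many values, and $Q_c(z')\subset Q_c(z)$ for $z'$ near $z$. A continuous channel can carry it only where it is locally constant. Accordingly, let $F_0=Z$, and let $F_c$ be the set of points of $F_{c-1}$ at which the restriction $Q_c|_{F_{c-1}}$ is not locally constant. These sets are closed. We put
$$\Gamma(E)=F_D .$$
This is the set where all channels actually fail. The construction is local: if $T_E=T_{E'}$ on an open set, then $\Gamma(E)$ and $\Gamma(E')$ agree on that set.

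\begin{Lemma}\label{Lemma_fixed}
There is a closed set $E$ with no run of length $M$ such that $\Gamma(E)\subset E$.
\end{Lemma}

\noindent{\bf Proof of Theorem~\ref{Thm_Approx}.} Take $E$ from Lemma~\ref{Lemma_fixed}. Label the values $Q$ of $Q_c$ by distinct integers $\nu(Q)$, and put
$$\psi_c(z)=\rho(z,F_c)\cdot\big(1,\nu(Q_c(z))\big)\qquad(z\in F_{c-1}),$$
where $\rho(z,\emptyset)=1$. This is a continuous map of $F_{c-1}$ into a rational star. Extend it to a continuous map of $Z$ into the same star.

Suppose that $H_y(x)=H_y(x')$ and $H_\psi(x)=H_\psi(x')$. Since $F_D\subset E$ has no run of length $M$, there is a least $k$ such that $z=r^kx$ and $z'=r^kx'$ are not both in $F_D$. Let $c$ be least such that they are not both in $F_c$. Then $z,z'\in F_{c-1}$ and $\psi_c(z)=\psi_c(z')\ne0$. Hence $Q_c(z)=Q_c(z')$.

By the minimality of $k$, we have $(k,x')\in T_E(z')$. Choose $C\in\mathcal C_{k,c}$ containing $x'$. Then $(k,C)\in Q_c(z')=Q_c(z)$, so some $x''\in C$ satisfies $r^kx''=z=r^kx$. Proposition~\ref{Prop_covers}(i) gives $\rho(x,x')<\epsilon$. $\blacksquare$

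\medskip
It remains to prove Lemma~\ref{Lemma_fixed}. Call a closed set $E$ \emph{admissible} if it has no run of length $M$, and every limit of trees $T_E(z_j)$ with $z_j\in E$ contains a heavy tree.

\begin{Lemma}\label{Lemma_admissible}
If $E$ is admissible, then so is $E'=E\cup\Gamma(E)$.
\end{Lemma}

\noindent{\bf Proof.} We begin with an observation.

\medskip\noindent
{\bf Claim 1.} Let $A=\lim T_E(z_j)$, and let $B\subsetneq A$ be a finite tree. Then a heavy tree can be grafted onto $B$ so that the result stays in $A$.

\medskip
Take $(n,x)\in A\setminus B$ of least depth. Then $n\ge1$, and its parent lies in $B$. It is a limit of nodes $(n,x_j)\in T_E(z_j)$. We have $x_j\in E$, and $T_E(x_j)$, with all depths increased by $n$, is contained in $T_E(z_j)$. By admissibility, a subsequential limit of the trees $T_E(x_j)$ contains a heavy tree. This is the tree to be grafted.

\medskip
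Call a hit $(v,k,c)$ a \emph{root hit} if $k$ equals the depth of $v$. For $0\le c\le D$, let $\val_cB$ be the number of hits of $B$, excluding the root hits of colours greater than $c$, minus $(D-1)(|B|-1)$. Thus $\val_cB$ is nondecreasing in $c$, and $\val_DB=\val B+D-1$. The hits inherited from a grafted tree are not root hits. So grafting a heavy tree raises each $\val_c$ by at least $1$.

\medskip\noindent
{\bf Claim 2.} If $A=\lim T_E(z_j)$ with $z_j\in F_c$, then $A$ contains a finite tree $B$ with $\val_cB\ge c$.

\medskip
For $c=0$, take the root alone. Let $c\ge1$, and assume the claim for $c-1$. By the definition of $F_c$ and upper semicontinuity, there is $z'_j\in F_{c-1}$ such that $Q_c(z'_j)\subsetneq Q_c(z_j)$ and $T_E(z'_j)$ lies in the $1/j$-neighbourhood of $T_E(z_j)$. Pass to a subsequence along which one fixed pair $(k,C)$ lies in $Q_c(z_j)\setminus Q_c(z'_j)$, and along which $T_E(z'_j)$ converges to a tree $A'$. Then $A'\subset A$, and $A$ contains a node $(k,x)$ with $x\in C$. By induction, $A'$ contains a finite tree $B$ with $\val_{c-1}B\ge c-1$.

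If $B\ne A$, Claim 1 gives the required tree. If $B=A$, then $(k,x)\in A'$, so $x$ is a limit of points outside $C$. Thus $x$ is on the boundary of $C$, and $((k,x),k,c)$ is a root hit of $B$ of colour $c$. Hence $\val_cB\ge c$. This proves Claim 2.

\medskip
Claim 2 with $c=D$ and the admissibility of $E$ now show that
\begin{equation}\label{eq_heavy}
\text{every limit of trees $T_E(z_j)$ with $z_j\in E'$ contains a heavy tree.}
\end{equation}
In particular, each point of $E'$ is the root of a heavy tree.

Suppose that $x,\ldots,r^{M-1}x$ were a run in $E'$. Start with a heavy tree with root $r^{M-1}x$. As long as some node $(n,r^{M-1-n}x)$ with $0\le n<M$ is missing, graft a heavy tree at the missing node of least depth. This ends with a heavy tree having at least $M$ nodes, contrary to \eqref{eq_M}. So $E'$ has no run of length $M$. Since $T_{E'}(z)\supset T_E(z)$ for all $z$, the rest of admissibility follows from \eqref{eq_heavy} on passing to a subsequence. $\blacksquare$

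\medskip\noindent
{\bf Proof of Lemma~\ref{Lemma_fixed}.} Let $E_0=\emptyset$ and $E_{n+1}=E_n\cup\Gamma(E_n)$. All these sets are admissible. Let $\Delta_n\subset E_{n+1}$ be the closure of $E_{n+1}\setminus E_n$.

Let $z\in E_{n+2}\setminus E_{n+1}$. Then $z\in\Gamma(E_{n+1})\setminus\Gamma(E_n)$. By locality, there are points $z'$ arbitrarily near $z$ with $T_{E_{n+1}}(z')\ne T_{E_n}(z')$. A node $(k,x)$ of least depth in the difference has $k\ge1$ and $x\in E_{n+1}\setminus E_n$. Taking limits, we find that for every $z\in\Delta_{n+1}$ the tree $T_{E_{n+1}}(z)$ has a node $(k,x)$ with $k\ge1$ and $x\in\Delta_n$.

It follows by induction that each point of $\Delta_n$ is the last term of a run in $E_{n+1}$ of length at least $n+1$. Hence $\Delta_{M-1}=\emptyset$, and $E=E_{M-1}$ has the required property. $\blacksquare$

\section{Causal Embedding with Few Read-Outs}\label{Sec_Main}

We now pass from approximate to exact embeddings. The step needed is to hide the code of Theorem~\ref{Thm_Approx} in an arbitrarily small perturbation of an arbitrary read-out.

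\begin{Theorem}\label{Thm_Main}
Let $r$ be a continuous self-map of a nonempty compact metric space $Z$ with $\emb Z<\infty$. For instance, let $Z$ be any input class with $U\subset\R^K$.
\begin{enumerate}
\item[(i)] Let $y:Z\to\R^a$ be an innovation code, and let $n\ge2\lfloor\ddim Z\rfloor+3a+5$. Then the maps $f$ for which $(y,f)$ gives a causal embedding contain a dense $G_\delta$ subset of $C(Z,\R^n)$.
\item[(ii)] $\max\{\inn Z,\ddim Z\}\le\emb Z\le2\lfloor\ddim Z\rfloor+4\inn Z+5$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} Statement (ii) follows from Lemma~\ref{Lemma_lower} and from (i) with $a=\inn Z$.

For (i), note that $n>a+2D$. Let $\mathcal G_\epsilon$ be the set of $f$ such that $H_{(y,f)}(z)=H_{(y,f)}(z')$ implies $\rho(z,z')<\epsilon$. This set is open, because the pairs at distance at least $\epsilon$ form a compact set. By Baire's theorem it suffices to show that it is dense.

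Fix $f$ and $\theta>0$. By compactness there is $\epsilon'\in(0,\epsilon]$ such that $y(z)=y(z')$ and $\rho(rz,rz')<\epsilon'$ together imply $|f(z)-f(z')|<\theta$. Take $\psi:Z\to\R^{2D}$ from Theorem~\ref{Thm_Approx} for $\epsilon'$. By compactness again, there is $m\ge1$ such that $f$ varies by less than $\theta$ on each fibre of
$$W(z)=\big(y(z),\ldots,y(r^mz),\ \psi(rz),\ldots,\psi(r^mz)\big).$$
Note that $\psi(z)$ is left out of $W(z)$. A Lipschitz partition of unity on $W(Z)$ gives a Lipschitz map $G$ with $\|G\circ W-f\|\le\theta$. Let $\tilde G$ be obtained from $G$ by applying Lemma~\ref{Lemma_generic} to its $n$ coordinates, with $\|\tilde G-G\|\le\theta$. Put
$$\tilde f=\tilde G\circ W+\tau\,(\psi,0),$$
where $\tau>0$ is rational and so small that $\|\tilde f-f\|\le3\theta$. We show that $\tilde f\in\mathcal G_\epsilon$.

Suppose that $H_{(y,\tilde f)}(z)=H_{(y,\tilde f)}(z')$. Write $y_t,\psi_t,w_t$ for the values of $y,\psi,W$ at $r^tz$, and $y_t,\psi'_t,w'_t$ for those at $r^tz'$. Then
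\begin{equation}\label{eq_edges}
\tilde G(w_t)-\tilde G(w'_t)=\tau\,(\psi'_t-\psi_t,0)\qquad(t\ge0).
\end{equation}
It is enough to prove that $\psi_t=\psi'_t$ for all $t$. Suppose that this fails at $t_0$. If $w_t=w'_t$, then $\psi_t=\psi'_t$ by \eqref{eq_edges}, and so also $w_{t-1}=w'_{t-1}$ when $t\geq 1$. Hence $w_t\ne w'_t$ for all $t\ge t_0$. After applying $r^{t_0}$, we may assume that $t_0=0$.

Choose $N$ with $n(N+1)>(a+2D)(N+1+m)$. Build a graph by adding the edges $\{w_t,w'_t\}$ in the order $t=N,N-1,\ldots,0$. Stop just before the first edge, if there is one, whose two ends have both appeared already. The result is a forest whose edges are indexed by $N-T<t\le N$, for some $T\ge1$. If it has $V$ vertices, it has $V-T$ components.

Let $R$ be the rank of the family of all $(y_t,\psi_t,\psi'_t)$ with $N-T<t\le N+m$. The vertices are made of entries of this family. By \eqref{eq_edges}, the values of $\tilde G$ on a component lie in the rational span of this family and of the value at one vertex. Lemma~\ref{Lemma_generic}, applied to the $n$ coordinates of $\tilde G$ at the $V$ vertices, gives $nV\le R+n(V-T)$. That is,
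\begin{equation}\label{eq_rank}
nT\le R .
\end{equation}

Each triple $(y_t,\psi_t,\psi'_t)$ has rank at most $a+2D$. If $T=N+1$, then \eqref{eq_rank} contradicts the choice of $N$. Otherwise, each of $w_{N-T}$ and $w'_{N-T}$ equals some $w_s$ or $w'_s$ with $N-T<s\le N$. So each $y_t$, $\psi_t$ or $\psi'_t$ with $N-T<t\le N-T+m$ repeats an entry of the family that has a larger index. The family is therefore spanned by the $T$ triples with $N-T+m<t\le N+m$. This gives $R\le(a+2D)T<nT$, again contradicting \eqref{eq_rank}. $\blacksquare$

\begin{Example}
Suppose that the inputs in $Z$ take values in a compact subset of $\R^K$ and obey
$$u_t=\Theta(\ldots,u_{t-2},u_{t-1})+A\omega_t .$$
Here $\Theta$ is any function, $A$ is a matrix of rank $a$, and $\omega_t$ is an unobserved disturbance. Suppose also that, for every invariant measure, the mean number of nonzero coordinates of $u_t$ is at most $k$. All $K$ coordinates may still be active for arbitrarily long stretches. The projection of the newest input onto the range of $A$ is an innovation code, and $\ddim Z\le k$ by Lemma~\ref{Lemma_lower}. So $2k+4a+5$ outputs embed $Z$ causally, however large $K$ is.
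\end{Example}

\begin{Remark}
Theorem~\ref{Thm_Main} counts outputs. The state space that supplies them may be infinite-dimensional, as is permitted in \cite{Manjunath}. The lower bound also applies to the number of state variables. If $X\subset\R^n$ and the history of states embeds $Z$, then $n\ge\emb Z$.
\end{Remark}

\section{An Input Class with No Causal Embedding}\label{Sec_Counter}

Theorem~\ref{Thm_Main} is a dichotomy: $\emb Z$ is either infinite or bounded in terms of $\inn Z$ and $\ddim Z$. The first alternative occurs even for very tame dynamics.

\begin{Theorem}\label{Thm_Counter}
There is an input class $Z$, over a compact metric space $U$, such that $(Z,r)$ is minimal and uniquely ergodic, $r$ is locally injective and at most two-to-one, and
$$\inn Z=1,\qquad\ddim Z=0,\qquad\emb Z=\infty .$$
The corresponding system of bi-infinite inputs embeds in the shift on $[0,1]^{\Z}$.
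\end{Theorem}

\noindent{\bf Proof.} Let $\Xi$ be the space of labellings $\xi:\{0,1\}^*\to[0,1]$ of the binary tree, and let $U=\{0,1\}\times\Xi$. Consider the sequences $(b_t,\xi_t)_{t\in\Z}$ with $\xi_t(w)=\xi_{t-1}(b_tw)$ for all words $w$. At each step, a bit selects one half of the labelled tree. Encode such a sequence by
$$q_t=\big(b_t,\ \xi_t(\emptyset),\ \xi_{t-1}(\bar b_t\,\cdot)\big)\in\mathcal Q:=\{0,1\}\times[0,1]\times\Xi ,\qquad \bar b_t=1-b_t.$$
This records the bit, the label at the root, and the discarded half. The label $\xi_t(w)$ either reaches the root or is discarded within $|w|$ steps. So the encoding is a conjugacy onto the full shift $\mathcal Q^{\Z}$.

\medskip\noindent
{\bf A minimal subsystem.} We define words $\Omega_k$ over $\mathcal Q\cup\{*\}$. A \emph{filling} of such a word replaces each hole $*$ by an element of $\mathcal Q$. Let $\Omega_0=*$. Given $\Omega_k$, use compactness to choose a concatenation $\Upsilon_k$ of $m_k\ge2$ fillings of $\Omega_k$, such that every filling of $\Omega_k\Omega_k$ is letterwise within $2^{-k}$ of a subword of $\Upsilon_k$. Put $\Omega_{k+1}=\Upsilon_k\Omega_k^{m_k}$. Let $\widehat Z\subset\mathcal Q^{\Z}$ be the closed invariant set of sequences that are, for every $k$, concatenations of fillings of $\Omega_k$.

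Each $\Upsilon_k$ occurs with bounded gaps in every point of $\widehat Z$, so $\widehat Z$ is minimal. The holes of $\Omega_k$ have density $2^{-k}$. So, for each $k$, every point of $\widehat Z$ agrees with a shift of one fixed periodic sequence outside a periodic set of density $2^{-k}$. It follows that ergodic averages of continuous functions converge uniformly to constants, and $\widehat Z$ is uniquely ergodic. It therefore has mean dimension zero \cite{LW}, and embeds in $[0,1]^{\Z}$ by the theorem quoted in the introduction.

Let $Z\subset\overleftarrow U$ consist of the left halves of the sequences $(b_t,\xi_t)$ encoded by $\widehat Z$. Then $(Z,r)$ is a factor of the inverse shift on $\widehat Z$. So it is minimal and uniquely ergodic, and $\ddim Z=0$. The newest bit is an innovation code, so $r$ is locally injective and at most two-to-one. The branching exhibited below shows that $r$ is not injective. Thus $\inn Z=1$.

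\medskip\noindent
{\bf Free positions.} Each $\Omega_k$ is a suffix of $\Omega_{k+1}$. Let $P\subset\{t\le0\}$ be the set of holes of their left-infinite limit, placed so as to end at time $0$. Then $0\in P$. Fill these holes in any way, and continue for $t\ge1$ with a limit point of the words $\Upsilon_k$. This gives a point $q^*$, encoding $(b^*_t,\xi^*_t)$, such that
\begin{equation}\label{eq_free}
\text{every sequence that agrees with $q^*$ outside $P$ lies in $\widehat Z$.}
\end{equation}
Put $P_i=P\cap(-i,0]$. We have $|\Omega_k|\ge4^k$. If $|\Omega_k|\le i<|\Omega_{k+1}|$, the last $i$ positions contain at least $i/(2|\Omega_k|)$ copies of $\Omega_k$. Hence
\begin{equation}\label{eq_holes}
|P_i|\ge i\,2^{-k-1}\ge\sqrt i/2 .
\end{equation}

Fix $\ell\ge1$. Let $\mathcal W$ be the set of words $b_{-\ell+1}\cdots b_0$ that agree with $b^*$ outside $P$. For $\tau\in[0,1]^{\mathcal W}$, define $\xi^\tau\in\Xi$ as follows.
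\begin{itemize}
\item For $w\in\mathcal W$, put $\xi^\tau(w)=\tau_w$, and $\xi^\tau(ww')=\xi^*_0(w')$ for nonempty $w'$.
\item For a proper prefix $p$ of a word in $\mathcal W$, let $t=|p|-\ell$ and put $\xi^\tau(p)=\xi^*_t(\emptyset)$. If $t+1\notin P$, label the subtree at $p\,\bar b^*_{t+1}$ by the third component of $q^*_{t+1}$.
\end{itemize}
Let $z^\tau$ be the history that ends at time $-\ell$ with the tree $\xi^\tau$ and has $q_t=q^*_t$ for $t\le-\ell$. It depends continuously on $\tau$. Write $z^\tau p$ for its continuation by the bits of a word $p$. If we continue $z^\tau$ by some $w\in\mathcal W$ and then by $b^*_1b^*_2\cdots$, the code agrees with $q^*$ outside $P$. By \eqref{eq_free}, we have $z^\tau p\in Z$ for every prefix $p$ of a word in $\mathcal W$.

\medskip\noindent
{\bf No causal embedding.} Suppose that $f:Z\to\R^n$ has $H_f$ injective. Choose $j\ge1$ with $n\sum_{i\ge j}2^{-\sqrt i/2}<1$. By compactness there is $J$ with the following property. If $f(r^iz)=f(r^iz')$ for $0\le i\le J$, then the newest trees of $z$ and $z'$ have labels differing by less than $1$ at every word of length $j$.

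Take $\ell=j+J$. The words of $\mathcal W$ have exactly $|\mathcal W|\,2^{-|P_i|}$ distinct prefixes of length $\ell-i$. Consider the continuous map
$$\tau\mapsto\big(f(z^\tau p)\big)_p\,,$$
where $p$ runs over the prefixes of length at most $J$. By \eqref{eq_holes} and the choice of $j$, it has fewer than $|\mathcal W|$ real coordinates. By the Borsuk--Ulam theorem \cite{Matousek}, it takes the same value at two opposite points $\tau,\tau'$ of the boundary of $[0,1]^{\mathcal W}$.

Some $w\in\mathcal W$ has $|\tau_w-\tau'_w|=1$. Write $w=pw'$ with $|p|=J$ and $|w'|=j$. The histories $z^\tau p$ and $z^{\tau'}p$ have the same last $J+1$ outputs, while their labels at $w'$ differ by $1$. This contradicts the choice of $J$. $\blacksquare$

\section{Conclusions}\label{Sec_Concl}

Injectivity in the input variable guarantees a causal embedding, at the price of as many channels as the input has dimensions. For restricted finite-dimensional inputs, we have shown that the true price is set, up to universal constants, by two intrinsic quantities. One measures what can be new at a single step, and the other counts the degrees of freedom per step in the long run. For infinite-dimensional inputs there is a further obstruction, which comes from the branching of the future and has no counterpart for homeomorphisms.

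Several questions remain open. We do not know the best coefficient of $\inn Z$ or the best additive constant in \eqref{eq_main}. We do not know whether mean dimension can replace $\ddim Z$ when $Z$ is minimal. Finally, our read-outs are only continuous, and the proof gives no modulus of continuity for the recovery of the input. It would be useful to know for which input classes a comparable bound can be reached by smooth models with finitely many state variables.

\begin{thebibliography}{99}
\small

\bibitem{Gutman} Y. Gutman, Takens' embedding theorem with a continuous observable, in \emph{Ergodic Theory: Advances in Dynamical Systems}, De Gruyter (2016), 134--141.

\bibitem{GLM} Y. Gutman, M. Levin and T. Meyerovitch, Equivariant embedding of finite-dimensional dynamical systems, \emph{Math. Ann.} 391 (2025).

\bibitem{GT} Y. Gutman and M. Tsukamoto, Embedding minimal dynamical systems into Hilbert cubes, \emph{Invent. Math.} 221 (2020), 113--166.

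\bibitem{Jaeger} H. Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).

\bibitem{Jaworski} A. Jaworski, \emph{The Kakutani--Beboutov theorem for groups}, Ph.D. thesis, University of Maryland (1974).

\bibitem{Kato} H. Kato, Takens-type reconstruction theorems of one-sided dynamical systems, \emph{Nonlinearity} 36 (2023).

\bibitem{KL} A. S. Kechris and A. Louveau, A classification of Baire class 1 functions, \emph{Trans. Amer. Math. Soc.} 318 (1990), 209--236.

\bibitem{Lindenstrauss} E. Lindenstrauss, Mean dimension, small entropy factors and an embedding theorem, \emph{Publ. Math. IH\'ES} 89 (1999), 227--262.

\bibitem{LW} E. Lindenstrauss and B. Weiss, Mean topological dimension, \emph{Israel J. Math.} 115 (2000), 1--24.

\bibitem{Manjunath} G. Manjunath, Embedding information onto a dynamical system, \emph{Nonlinearity} 35 (2022); arXiv:2105.10766.

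\bibitem{Matousek} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer (2003).

\bibitem{Meyerovitch} T. Meyerovitch, A new notion of dimension for dynamical systems and shift embeddability, arXiv:2601.13161 (2026).

\bibitem{MT} R. A. Moser and G. Tardos, A constructive proof of the general Lov\'asz local lemma, \emph{J. ACM} 57 (2010), article 11.

\bibitem{Ostrand} P. A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, \emph{Bull. Amer. Math. Soc.} 71 (1965), 619--622.

\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, Embedology, \emph{J. Stat. Phys.} 65 (1991), 579--616.

\bibitem{Shi1} R. Shi, Dynamical dimension and shift embeddability without the marker property, arXiv:2607.27880 (2026).

\bibitem{Shi2} R. Shi, A sharp embedding theorem for topological dynamical systems, arXiv:2609.05664 (2026).

\bibitem{Takens} F. Takens, Detecting strange attractors in turbulence, in \emph{Lecture Notes in Math.} 898, Springer (1981), 366--381.

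\bibitem{Williams} S. Williams, Toeplitz minimal flows which are not uniquely ergodic, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 95--107.

\bibitem{Zilber} B. Zilber, A theory of a generic function with derivations, in \emph{Logic and Algebra}, Contemp. Math. 302, Amer. Math. Soc. (2002), 85--99.

\end{thebibliography}

\end{document}
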